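# What Score Differences Can Identify: Causal Representation Learning under General Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal representation learning recovers latent causal structure from the differences between the score functions of several environments. Varıcı et al. (2025) use one intervention per node when the latent variables are mixed linearly, and two hard interventions per node when the transformation is general. This paper studies how far the second count can be lowered by a learner that relies on score differences.

For the causal order, we prove an exact criterion that holds for nonparametric mechanisms and any number of soft or hard interventions per node. The score differences near finitely many points determine the ancestral relations if and only if every edge of the transitive reduction has a *pivot*. A typical pivot is a saddle point of the child's log-likelihood ratio, and one soft intervention can create it. For a class of additive noise models, the criterion becomes a sharp threshold on arbitrarily large bounded regions: hard interventions reveal the order exactly when each is centered inside the range of the mechanism it replaces. For the latent variables, we show that in every model the second hard intervention is necessary at every non-root node.

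## 1 Overview

In causal representation learning (CRL), latent variables $Z\in\mathbb R^n$ follow a causal model with a directed acyclic graph (DAG) $\mathcal G$. The learner sees only
$$X=g(Z)$$
for an unknown transformation $g$, in an observational environment and in several interventional ones. *Identifiability* asks what these data determine about $\mathcal G$ and $Z$. *Achievability* asks for a procedure that computes it.

**CRL from score differences.** Varıcı et al. (2025) treat both questions through score differences, the gradients of the log-density ratios between environments. For linear $g$, their algorithm LSCALE-I finds the transitive closure of $\mathcal G$ from one soft intervention per node. For general $g$, their algorithm GSCALE-I recovers $\mathcal G$ and $Z$ from two hard interventions per node. Both guarantees rest on score differences alone. We ask what the same information yields for general $g$ with fewer or weaker interventions.

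**Contributions.**

- **An exact criterion for the order.** The score differences near finitely many points determine the transitive closure if and only if every edge of the transitive reduction has a pivot (Theorem 1).
- **Achievability.** When the pivots exist, one soft intervention per node gives the transitive closure and gives $Z$ up to mixing with ancestors (Theorem 2). With hard interventions, one further step that uses the distributions gives perfect recovery (Theorem 3).
- **A sharp threshold.** For additive noise models with bell-shaped noise and monotone effects, we determine exactly when a bounded region reveals the order (Theorem 4). For example, let $Z_2=\tanh Z_1+\mathcal N(0,1)$, and let the intervention draw $Z_2$ from $\mathcal N(\mu,1/4)$. The direction of the edge is determined if and only if $|\mu|<1$. A stronger intervention can therefore be less informative.
- **A lower bound for the variables.** In every model, score differences fail to identify a non-root variable that has only one hard intervention (Theorem 5). Away from the roots, the count used by GSCALE-I is optimal.

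**Methodology.** Let $\ell_m$ be the log-ratio of the interventional and observational mechanisms of node $m$. For a parent $k$ of $m$, consider the equation
$$a\,\partial_k\ell_m+b\,\partial_m\ell_m=0. \tag{1}$$
For linear $g$, Assumption 1 of Varıcı et al. (2025) says that (1) has no nonzero *constant* solution $(a,b)$. A general transformation can straighten any smooth nonvanishing vector field locally. The appropriate condition is therefore that, near some point, (1) has no nonvanishing *smooth* solution. Such a point is a pivot. With one intervention per node, all pivots lie in the null set that the interventional discrepancy assumption sets aside.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 relates pivots to observed score differences. Section 5 gives the positive results and Section 6 the lower bounds. One construction is deferred to the appendix.

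## 2 Related Work

**Interventional CRL under general transformations.** Buchholz et al. (2023) prove identifiability from one intervention per node within the linear Gaussian class. Their proof studies the level sets of quadratic log-ratios, and the idea that this geometry reflects the graph is theirs. Von Kügelgen et al. (2023) handle one hard intervention per node for $n=2$ under a genericity condition, and two per node for all $n$. Jin and Syrgkanis (2023) and Ng et al. (2025) recover the full graph from richer collections of soft interventions. We know of no earlier necessary and sufficient condition for recovering the order from score differences.

| Work | Transform | Latent model | Interventions per node | Result |
|---|---|---|---|---|
| Varıcı et al. (2025) | Linear | General | 1 soft / 1 hard | Transitive closure / perfect |
| Varıcı et al. (2025) | General | General | 2 hard | Perfect |
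| Buchholz et al. (2023) | General | Linear Gaussian | 1 soft / 1 hard | Transitive closure / perfect |
| Von Kügelgen et al. (2023) | General | Generic, $n=2$ | 1 hard | Perfect |
| Liang et al. (2023) | General | Known graph | 1 soft / 1 hard | Up to ancestors / perfect |
| **Theorem 1** | General | General | $\ge1$, soft or hard | Exact criterion |
| **Theorems 2, 3** | General | General, with pivots | 1 soft / 1 hard | Transitive closure / perfect |
| **Theorem 5** | General | General | 1 hard at a non-root | Score differences fail |

**Known graphs.** Liang et al. (2023) show how one intervention per node recovers the variables once the graph is given. Acartürk et al. (2026) use a related span argument for an ancestrally closed block. The variable recovery in Theorems 2 and 3 follows these arguments. What is new there is that the order is learned.

**Scores of observed variables.** Rolland et al. (2022) order observed variables by repeatedly removing a sink found from the score. Ng et al. (2025) remove latent sinks using third derivatives. We use the same scheme with a different test. Qiu et al. (2026) study score-based discovery among observed variables under selection bias.

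## 3 Preliminaries and Definitions

**Notations.** Smooth means $C^\infty$, and $\partial_j=\partial/\partial z_j$. For $A\subseteq[n]$, $\mathbb R^A$ is the corresponding coordinate subspace. The parents and ancestors of $m$ are $\mathrm{Pa}(m)$ and $\mathrm{An}(m)$, and a bar adds $m$ itself. A set is *ancestral* if it contains the parents of its members. An order of $[n]$ is *valid* if all its prefixes are ancestral. We write $\mathcal G_{\rm tc}$ and $\mathcal G_{\rm tr}$ for the transitive closure and reduction.

### 3.1 Latent Model and Interventions

A *model* $\mathcal M$ consists of:

- a smooth embedding $g:\mathbb R^n\to\mathbb R^D$ with image $\mathcal X$;
- a DAG $\mathcal G$ and smooth positive conditional densities $p_m(z_m\mid z_{\mathrm{Pa}(m)})$, each of which depends on all its parents;
- for each node $m$, a number $r_m\ge1$ of smooth positive interventional mechanisms $q_{m,e}(z_m\mid z_{\mathrm{Pa}(m)})$, $e\in[r_m]$.

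The observational density of $Z$ is $\prod_m p_m$. Environment $(m,e)$ replaces $p_m$ by $q_{m,e}$. The intervention is *hard* if $q_{m,e}$ does not depend on the parents.

The learner knows which environments share a target, which is no information when every $r_m=1$. Latent labels are arbitrary, so we name each node after its group of environments. Models that we compare have the same $n$, $r_m$ and $\mathcal X$.

### 3.2 Score Differences

Let $\ell_{m,e}=\log(q_{m,e}/p_m)$, and let $\ell_m$ be the vector with these $r_m$ components. It depends only on $z_{\overline{\mathrm{Pa}}(m)}$. Jacobian factors cancel in density ratios, so the observed log-ratio of environment $(m,e)$ to the observational one is $\ell_{m,e}\circ g^{-1}$. Its gradient along $\mathcal X$ is the *score difference* $d^{m,e}$. As in Varıcı et al. (2025, Section 4),
$$J_g(z)^\top d^{m,e}(g(z))=\nabla\ell_{m,e}(z). \tag{2}$$

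The true model satisfies the following throughout.

**Assumption 1 (Discrepancy).** For every node $m$:

1. $\partial_m\ell_m\ne0$ almost everywhere;
2. for every value of $z_{\mathrm{Pa}(m)}$, there is a $z_m$ with $\partial_m\ell_m\neq0$.

Both parts hold if $p_m$ and $q_{m,1}$ satisfy the interventional discrepancy condition of Varıcı et al. (2025) for all parent values. The set
$$\Omega=\{z:\partial_m\ell_m(z)\ne0\text{ for all }m\}$$
is open and has full measure, so it is dense.

### 3.3 Identifiability Objectives

A *window* is an open set $W\subseteq\mathcal X$. It is *bounded* if its closure in $\mathcal X$ is compact. Two models *match* on $W$ if all their score differences agree there.

**Definition 1 (Determination).** A window $W$ *determines* $\mathcal G_{\rm tc}$ if every model $\mathcal M'$ that matches $\mathcal M$ on $W$ has $\mathcal G_{\rm tc}\subseteq\mathcal G'_{\rm tc}$. A finite set $F\subset\mathcal X$ is a *certificate* if every window containing $F$ determines $\mathcal G_{\rm tc}$.

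In this case $\mathcal G_{\rm tc}$ is the smallest transitive closure compatible with the data. Equality cannot be required in general, since replacing $Z_m$ by $Z_m+Z_k$ can add ancestral relations without changing any observed distribution. The competing model $\mathcal M'$ need not satisfy Assumption 1.

## 4 Properties of Score Differences near Pivots

**Definition 2 (Regular set).** A set $A\subseteq[n]$ is *regular on* $W$ if there is a smooth field of $|A|$-dimensional subspaces $E(x)\subseteq T_x\mathcal X$, $x\in W$, that contains $d^{j,e}(x)$ for all $j\in A$ and all $e$.

Regularity depends only on the observed score differences on $W$. The map $J_g^\top$ identifies each tangent space with $\mathbb R^n$. By (2), regularity therefore means that
$$V_A(z)=\operatorname{span}\{\nabla\ell_{j,e}(z):j\in A,\ e\in[r_j]\}$$
lies in a smooth field of $|A|$-dimensional subspaces on $g^{-1}(W)$.

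**Lemma 1 (Ancestral sets).**

1. In every model, each ancestral set is regular on $\mathcal X$.
2. For $z\in\Omega$ and every $A$, $\dim V_A(z)\ge|A|$. If $A$ is ancestral, then $V_A(z)=\mathbb R^A$.

*Proof.* If $A$ is ancestral, then $V_A\subseteq\mathbb R^A$ everywhere, which proves the first part. At $z\in\Omega$, choose for each $j$ an index $e$ with $\partial_j\ell_{j,e}(z)\ne0$. In a valid order, the $n$ chosen gradients form a triangular matrix with nonzero diagonal. They are independent, which proves the second part. ∎

**Definition 3 (Pivot).** A point $z^*$ is a *pivot* of the edge $k\to m$ if all smooth real functions $a,b$ that satisfy (1) near $z^*$ have $a(z^*)=b(z^*)=0$. The pivot is *sharp* if this also holds for continuous $a,b$.

A solution of (1) remains a solution when the coordinates outside $\overline{\mathrm{Pa}}(m)$ are frozen. Hence being a pivot depends only on $z^*_{\overline{\mathrm{Pa}}(m)}$.

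**Lemma 2 (Pivots obstruct regularity).** Let $k\to m$ be an edge of $\mathcal G_{\rm tr}$ that has a pivot. There is a point $x^{k,m}\in\mathcal X$ such that, for every ancestral set $A$ containing $m$, the set $A\setminus\{k\}$ is not regular on any neighborhood of $x^{k,m}$.

*Proof.* Take a pivot $z^*$ and keep its coordinates in $\overline{\mathrm{An}}(m)$. Choose the other coordinates one at a time in a valid order, using the second part of Assumption 1, so that
$$\partial_j\ell_j(z^*)\ne0\qquad\text{for all }j\notin\overline{\mathrm{An}}(m). \tag{3}$$
The point is still a pivot. Set $x^{k,m}=g(z^*)$.

The set $B=\mathrm{An}(m)\setminus\{k\}$ is ancestral, because a child of $k$ in $B$ would give a second directed path from $k$ to $m$.

Suppose that $V_{A\setminus\{k\}}$ lies in a smooth field $E$ of dimension $|A|-1$ near $z^*$. On $\Omega$, Lemma 1 gives $E=V_{A\setminus\{k\}}$, and hence
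$$\mathbb R^B\subseteq E\subseteq\mathbb R^A.$$
By continuity these inclusions also hold off $\Omega$. So near $z^*$ the field $E$ has a smooth unit normal $\xi\in\mathbb R^A$, and $\xi_B=0$.

Since $\xi$ is orthogonal to each $\nabla\ell_{m,e}$, we have $\xi_k\partial_k\ell_m+\xi_m\partial_m\ell_m=0$. The pivot property gives $\xi_k(z^*)=\xi_m(z^*)=0$. Thus $\xi(z^*)$ vanishes on all of $\overline{\mathrm{An}}(m)$.

Let $j$ be the first node in a valid order with $\xi_j(z^*)\ne0$. Then $j\in A\setminus\overline{\mathrm{An}}(m)$, and $\xi(z^*)$ vanishes on $\mathrm{Pa}(j)$. Orthogonality to each $\nabla\ell_{j,e}$ gives $\xi_j(z^*)\,\partial_j\ell_j(z^*)=0$. This contradicts (3). ∎

**Corollary 1 (Sink test).** Suppose that every edge of $\mathcal G_{\rm tr}$ has a pivot and that $W$ contains all the points $x^{k,m}$. Let $A$ be ancestral and $k\in A$. Then $A\setminus\{k\}$ is regular on $W$ if and only if it is ancestral.

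*Proof.* One direction is Lemma 1. If $A\setminus\{k\}$ is not ancestral, then $k$ has a child $j\in A$. The first edge $k\to m$ of a longest directed path from $k$ to $j$ belongs to $\mathcal G_{\rm tr}$, and $m\in A$. Lemma 2 applies. ∎

## 5 CRL under General Transformations

### 5.1 An Exact Criterion

**Theorem 1 (General – Exact criterion).** A certificate exists if and only if every edge of $\mathcal G_{\rm tr}$ has a pivot. More precisely:

1. If every such edge has a pivot, there is a certificate with at most one point per edge.
2. Suppose that an edge $k\to m$ of $\mathcal G_{\rm tr}$ has no pivot. For every finite $F\subset\mathcal X$, some model with the edge $m\to k$ matches $\mathcal M$ on a neighborhood of $F$. This model satisfies Assumption 1, and its intervention is hard at every node $j$ with $r_j=1$.

*Proof of part 1.* Let $\mathcal M'$ match $\mathcal M$ on a window $W$ that contains the points $x^{k,m}$. Take any valid order of $\mathcal G'$. By Lemma 1 applied to $\mathcal M'$, all its prefixes are regular on $W$. Start from $[n]$ and repeatedly delete the last node. By Corollary 1, every prefix is ancestral in $\mathcal G$.

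So every valid order of $\mathcal G'$ is valid for $\mathcal G$. If $k$ is not an ancestor of $m$ in $\mathcal G'$, some such order puts $m$ before $k$. Then $k$ is not an ancestor of $m$ in $\mathcal G$ either. ∎

Part 2 is proved in Section 6.1.

### 5.2 Identifiability via Soft Interventions

The sink test leads to the following procedure. Like GSCALE-I, it is stated at the population level and assumes that a functional minimization can be solved.

> **Algorithm 1**
>
> **Stage P1: Ancestors.** For each $m$, set $\hat A_m=[n]$. While some $k\in\hat A_m\setminus\{m\}$ makes $\hat A_m\setminus\{k\}$ regular on $\mathcal X$, delete $k$.
>
> **Stage P2: Encoder.** Set $\hat Z=h(X)$, where the diffeomorphism $h:\mathcal X\to\mathbb R^n$ minimizes
> $$\sum_{m,e}\ \sum_{i\notin\hat A_m}\mathbb E\Big|\big[J_{h^{-1}}(h(X))^\top d^{m,e}(X)\big]_i\Big|.$$
>
> **Stage P3: Unmixing (if every $q_{m,1}$ is hard).** Let $H_m$ be the conditional distribution function of $\hat Z_m$ given $\hat Z_{\hat A_m\setminus\{m\}}$ in environment $(m,1)$. Set
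> $$\tilde Z_m=\operatorname{logit}H_m\big(\hat Z_m\mid\hat Z_{\hat A_m\setminus\{m\}}\big).$$
> For $k\ne m$, draw $k\to m$ if entry $k$ of the score difference of environment $(m,1)$, in the coordinates $\tilde Z$, is not identically zero.

**Theorem 2 (General – Soft interventions).** Suppose that every edge of $\mathcal G_{\rm tr}$ has a pivot. Stage P1 returns $\hat A_m=\overline{\mathrm{An}}(m)$ for all $m$, using at most $n^3$ tests. After Stage P2, each $\hat Z_m$ is a function of $Z_{\overline{\mathrm{An}}(m)}$.

*Proof.* By Corollary 1, $\hat A_m$ stays ancestral, and a node other than $m$ can be deleted exactly when it has no child in $\hat A_m$. The loop stops when $m$ is the only sink, that is, at $\overline{\mathrm{An}}(m)$. For each $m$ there are at most $n$ rounds of at most $n$ tests.

The encoder $g^{-1}$ has loss zero, so $h$ does too. Put $\phi=h\circ g$. By continuity and full support, $\nabla\ell_{m,e}$ lies everywhere in the span of $\{\nabla\phi_i:i\in\overline{\mathrm{An}}(m)\}$. For ancestral $A$ we obtain, on $\Omega$,
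$$\mathbb R^A=V_A\subseteq\operatorname{span}\{\nabla\phi_i:i\in A\}. \tag{4}$$
Both sides have dimension $|A|$, so they are equal. Hence $\partial_j\phi_i=0$ for $i\in A$ and $j\notin A$, first on $\Omega$ and then everywhere. ∎

**Remark 1 (No sample has to hit a pivot).** Suppose that every $r_m=1$ and that the pivots are sharp. Let $K\subset\mathcal X$ be the image of a closed ball, with the certificate in its interior. Let $\Pi_A(x)$ be the orthogonal projector onto the span of $\{d^{j,1}(x):j\in A\}$. For ancestral $A$, it agrees on $g(\Omega)$ with a smooth projector. Let $\Lambda$ bound the Lipschitz constants of these smooth projectors on $K$. For independent observational samples $X,X'$ conditioned on $K$, define
$$T_A=\mathbb E\big(\|\Pi_A(X)-\Pi_A(X')\|-\Lambda\|X-X'\|\big)_+.$$

Then $T_A=0$ for every set that Stage P1 accepts. For every rejected set, $T_A>0$. Otherwise $\Pi_A$ would extend continuously from $g(\Omega)$ to the interior of $K$, and the proof of Lemma 2 would contradict sharpness. The integrand is bounded and almost surely continuous in the score differences. So $T_A$ can be estimated consistently from score estimates that converge in probability.

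### 5.3 Identifiability via Hard Interventions

**Theorem 3 (General – Hard interventions).** Suppose that every edge of $\mathcal G_{\rm tr}$ has a pivot and every $q_{m,1}$ is hard. Algorithm 1 returns $\mathcal G$, and returns $Z$ up to componentwise diffeomorphisms. Moreover, any model with the same observed distributions and hard mechanisms $q'_{m,1}$ has the same graph, and the same variables up to componentwise diffeomorphisms.

*Proof.* By Theorem 2, $J_\phi$ is triangular. Its diagonal entries never vanish, so each has constant sign. Hence $\hat Z_{\mathrm{An}(m)}$ is an injective function of $Z_{\mathrm{An}(m)}$, and $\phi_m$ is strictly monotone in $z_m$.

In environment $(m,1)$, $Z_m$ is independent of $Z_{\mathrm{An}(m)}$. Let $Q_m$ be the distribution function of $q_{m,1}$. The value of $H_m$ in Stage P3 is then $Q_m(Z_m)$ or $1-Q_m(Z_m)$, according to the sign of $\partial_m\phi_m$. This gives componentwise recovery. The graph is correct because $\partial_k\ell_{m,1}=-\partial_k\log p_m$ for $k\ne m$.

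For a second model $\mathcal M'$, put $\phi=(g')^{-1}\circ g$ and take a valid order of $\mathcal G'$. By Theorem 1 it is valid for $\mathcal G$, so (4) holds for its prefixes. Repeat the argument above with predecessors in place of ancestors. Computed in $\mathcal M'$, the conditional distribution function equals $Q'_m(Z'_m)$. Thus $Q'_m(Z'_m)$ equals $Q_m(Z_m)$ or $1-Q_m(Z_m)$. Both graphs are then read off from the same score differences. ∎

### 5.4 Discussion on the Pivot Condition

In an *additive noise* model, $Z_m=f_m(Z_{\mathrm{Pa}(m)})+N_m$, and an intervention changes this to $\bar f_m(Z_{\mathrm{Pa}(m)})+\bar N_m$. We center both noises at a mode: their densities $\nu,\bar\nu$ have zero derivative at $0$ and are not constant near $0$. Put $\delta_m=f_m-\bar f_m$.

**Lemma 3 (Sources of pivots).** The edge $k\to m$ has a sharp pivot in each of the following cases.

1. Node $m$ has two hard interventions with $(q_{m,1}/q_{m,2})'\ne0$ almost everywhere.
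2. For some $e$ and some value of the other coordinates, $(z_k,z_m)\mapsto\ell_{m,e}$ has a nondegenerate critical point.
3. Node $m$ has additive noise, and $\delta_m(w)=0\ne\partial_k\delta_m(w)$ for some parent value $w$.

*Proof.* In case 1, two components of (1) form a linear system in $(a,b)$ with determinant $\pm\,\partial_k\log p_m\cdot(\log(q_{m,1}/q_{m,2}))'$. This is nonzero at some point.

In case 2, let $z^*$ be the critical point and $v=(a,b)(z^*)$. The planar gradient is a local diffeomorphism near $z^*$. So it takes the values $tv$, $t\downarrow0$, at points that tend to $z^*$. Dividing (1) by $t$ and taking the limit gives $\|v\|^2=0$.

In case 3, use $u=z_m-f_m$ and $\bar u=z_m-\bar f_m$ as coordinates on the $(z_k,z_m)$-plane near the point with parent value $w$ and $u=\bar u=0$. This is possible because $\partial_k\delta_m(w)\ne0$. The log-ratio is $\log\bar\nu(\bar u)-\log\nu(u)$. In these coordinates, a solution of (1) has components $(c,\bar c)$ with
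$$\bar c\,(\log\bar\nu)'(\bar u)=c\,(\log\nu)'(u).$$
On the axis $u=0$, this forces $\bar c=0$ at points arbitrarily close to the origin. On the axis $\bar u=0$, it does the same for $c$. By continuity both vanish at the origin. ∎

Case 1 shows that a second hard intervention is one way of producing pivots. Case 2 needs no parametric form, and it persists under $C^2$-small perturbations by the implicit function theorem. In case 3, a hard intervention has constant $\bar f_m=\mu_m$. It suffices that $f_m$ crosses the level $\mu_m$ with nonzero slope in $z_k$.

## 6 Lower Bounds

### 6.1 Reversing an Edge without a Pivot

The first lemma says that any coordinates in which the log-ratios are triangular come from a model.

**Lemma 4 (Realization; proof in Appendix A).** Let $\pi$ be an order of $[n]$, and let $P_j$ be its prefix ending at $j$. Let $\phi$ be a diffeomorphism of $\mathbb R^n$ and let $O\subseteq\mathbb R^n$ be open. Suppose that for every $j$,
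$$\ell_j=\lambda_j\circ\phi_{P_j}\ \text{ on }O,\qquad\text{with $\lambda_j$ smooth on }\phi_{P_j}(O). \tag{5}$$
For every nonempty compact $K\subset O$, there is a model $\mathcal M'$ with transformation $g\circ\phi^{-1}$ such that:

- each $\ell'_j\circ\phi-\ell_j$ is constant on $K$;
- its graph is the complete DAG with order $\pi$;
- it satisfies Assumption 1, and its intervention is hard at every node with $r_j=1$.

We also use the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8). Let $n\ge2$, and let $\Phi$ be an orientation-preserving smooth embedding into $\mathbb R^n$ of a neighborhood of finitely many disjoint closed balls in $\mathbb R^n$. Then some diffeomorphism of $\mathbb R^n$ agrees with $\Phi$ on those balls.

Fix an edge $k\to m$ of $\mathcal G_{\rm tr}$, and let $B=\mathrm{An}(m)\setminus\{k\}$. Let $\pi$ list $B$, then $m$, then $k$, then the remaining nodes, with the first and last groups arranged as in a valid order. A *reversing chart* on an open box $O\subseteq\mathbb R^n$ is a smooth embedding $\Phi:O\to\mathbb R^n$ such that:

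- $\Phi_j-z_j$ is constant for $j\ne k,m$;
- $\Phi_k$ and $\Phi_m$ depend only on $z_{\overline{\mathrm{An}}(m)}$;
- $\ell_m$ is a smooth function of $(\Phi_B,\Phi_m)$.

**Lemma 5.** A reversing chart satisfies (5) for the order $\pi$.

*Proof.* For $j=m$ this is the third property. For $j\ne m$, the prefix $P_j$ is ancestral, so $\ell_j$ is a function of $z_{P_j}$. Also $P_j\subseteq B$ or $P_j\supseteq\overline{\mathrm{An}}(m)$. In either case $\Phi_{P_j}$ depends only on $z_{P_j}$ and is an embedding in those variables. Composing $\ell_j$ with its inverse gives $\lambda_j$. ∎

*Proof of Theorem 1, part 2.* Let $g^{-1}(F)=\{z^1,\dots,z^s\}$, which we may assume nonempty. No $z^i$ is a pivot. So near $z^i$ there is a nonvanishing smooth field $a\partial_k+b\partial_m$ that annihilates $\ell_m$, and we may take its coefficients to depend only on $z_{\overline{\mathrm{Pa}}(m)}$.

Apply the flow-box theorem in the $(z_k,z_m)$-plane, with $z_B$ as a parameter. It gives local coordinates $(\Phi^i_k,\Phi^i_m)$ in which the field is $\partial/\partial\Phi^i_k$. Locally, $\ell_m$ is then a function of $(z_B,\Phi^i_m)$. Keeping the other coordinates gives a reversing chart $\Phi^i$ on a box around $z^i$.

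Change the sign of $\Phi^i_k$ if needed, so that $\Phi^i$ preserves orientation. Translate the chart so that $\Phi^i(z^i)=(i,\dots,i)$. Shrink the boxes until they are disjoint and each image lies within distance $1/3$ of that point. The projections of different images to any $\mathbb R^{P_j}$ are now disjoint. Hence the functions from Lemma 5 combine into a single $\lambda_j$ for each $j$.

The disc theorem gives a diffeomorphism $\phi$ that agrees with each $\Phi^i$ on a ball around $z^i$. Apply Lemma 4 with $K$ a union of smaller closed balls. The resulting model matches $\mathcal M$ near $F$ and contains $m\to k$. ∎

In particular, consider a deterministic algorithm that queries the score differences and their derivatives at finitely many adaptively chosen points. It returns the same answer on $\mathcal M$ and on some model with the edge reversed.

### 6.2 A Sharp Threshold for Additive Noise Models

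For a natural class of models, the lower bound extends from finite sets to all bounded windows. Call a density $\nu$ *bell-shaped* if it is even, $\nu'(u)<0$ for $u>0$, and $\nu''(0)<0$. Gaussian, logistic and Student densities are bell-shaped.

**Theorem 4 (Additive noise – Threshold).** Consider an additive noise model with one intervention per node and bell-shaped noises. Suppose that $\partial_k\delta_m$ never vanishes for each edge $k\to m$ of $\mathcal G_{\rm tr}$. Then some bounded window determines $\mathcal G_{\rm tc}$ if and only if $\delta_m$ has a zero for every non-root node $m$.

For hard interventions centered at $\mu_m$, the condition says that $\mu_m$ lies in the range of $f_m$.

*Proof.* If all the zeros exist, Lemma 3 and Theorem 1 give a certificate. Any bounded window containing it determines $\mathcal G_{\rm tc}$.

Now suppose that $\delta_m$ has no zero for a non-root node $m$, and choose an edge $k\to m$ of $\mathcal G_{\rm tr}$. We construct a reversing chart on all of $\mathbb R^n$.

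By Taylor's theorem, $\log\nu(0)-\log\nu(u)=u^2S(u)$ with $S$ smooth, even and positive. Put $\beta(u)=u\sqrt{S(u)}$. This function is odd. Its derivative is positive at $0$, and is positive elsewhere because $2\beta\beta'=-\nu'/\nu$. Define $\bar\beta$ from $\bar\nu$ in the same way. With $u=z_m-f_m$ and $\bar u=z_m-\bar f_m$, set
$$\zeta=\beta(u)+\mathrm i\,\bar\beta(\bar u).$$
Then $\ell_m=\operatorname{Re}(\zeta^2)+\text{constant}$.

Fix $z_B$. Since $\bar u-u=\delta_m$ and $\partial_k\delta_m\ne0$, the map $(z_k,z_m)\mapsto(u,\bar u)$ is an embedding. Since $\delta_m$ has constant sign, its image lies in an open half-plane whose boundary passes through the origin. The image therefore contains neither the origin nor a pair of opposite points. The same holds for the image of $\zeta$, because $\beta$ and $\bar\beta$ are odd and injective.

Squaring is an embedding on such a set. Hence $\Phi_m=\operatorname{Re}(\zeta^2)$ and $\Phi_k=\pm\operatorname{Im}(\zeta^2)$, with the other coordinates unchanged, define a reversing chart on $\mathbb R^n$. Choose the sign that preserves orientation.

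Given a bounded window $W$, take a closed ball $K\supseteq g^{-1}(W)$. By the disc theorem, some diffeomorphism agrees with $\Phi$ on a larger ball. Lemmas 4 and 5 give a model with hard interventions that matches $\mathcal M$ on $W$ and contains $m\to k$. ∎

There is no such threshold when $g$ is known to be linear, since hard interventions on additive noise models then suffice (Varıcı et al., 2025, Sections 5.3 and 5.5). The next example shows that, for general $g$, even the whole observation space can reveal nothing about the graph.

**Example 1 (All graphs with the same score differences).** Take any DAG. Let
$$f_m=-1-\sum_{j\in\mathrm{Pa}(m)}z_j^2,\qquad p_m=\mathcal N(f_m,1),\qquad q_{m,1}=\mathcal N(0,1).$$
Then $\ell_m=-f_mz_m+f_m^2/2$ is affine in $z_m$ with slope at least $1$. So $\ell=(\ell_1,\dots,\ell_n)$ is a diffeomorphism of $\mathbb R^n$. Take $g=\ell$. The observed log-ratios are $x_1,\dots,x_n$, and the score differences are the standard basis vectors, whatever the DAG.

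The nonzero entries of $\nabla\ell_m$ are $-f_m$ and $2z_j(z_m-f_m)$ for $j\in\mathrm{Pa}(m)$. These functions are linearly independent. The example therefore satisfies even the full-rank condition of Varıcı et al. (2025, Section 5.4).

### 6.3 Two Hard Interventions Are Necessary for the Variables

Stage P3 uses conditional distributions as well as score differences. Some such additional information is always needed.

**Theorem 5 (General – Necessity of a second intervention).** Let all interventions in $\mathcal M$ be hard, and let $m$ be a non-root node with $r_m=1$. There is a model $\mathcal M'$ that has hard interventions, satisfies Assumption 1, and matches $\mathcal M$ on all of $\mathcal X$, such that $Z'_m$ depends on $Z_m$ and on every parent of $m$.

*Proof.* Write $q=q_{m,1}$, let $Q$ be its distribution function, and put $\rho=p_m/q$. Choose a nonzero smooth function $\chi$ of $z_{\overline{\mathrm{Pa}}(m)}$ with compact support in $\{\partial_m\rho\ne0\}$. Define
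$$v=\frac{\partial_m\chi}{\partial_m\rho},\qquad\kappa=1+\epsilon\,\frac{\partial_mv}{q},$$
where $v$ is extended by zero and $\epsilon>0$ is small enough that $\kappa>0$.

For every parent value, $\int\kappa q\,dz_m=1$. Integration by parts also gives
$$\int\kappa p_m\,dz_m=1-\epsilon\int v\,\partial_m\rho\,dz_m=1-\epsilon\int\partial_m\chi\,dz_m=1.$$
So we may replace $p_m,q$ by $\kappa p_m,\kappa q$. This multiplies the density of every environment by $\kappa$, which leaves all score differences unchanged.

The new intervention depends on the parents. We make it hard by the conditional distribution transform familiar from nonlinear ICA (Hyvärinen and Pajunen, 1999). Its conditional distribution function is $Q+\epsilon v$, so set
$$z'_m=Q^{-1}\big(Q(z_m)+\epsilon v\big),\qquad z'_j=z_j\quad(j\ne m).$$
This is a diffeomorphism of $\mathbb R^n$, and we absorb its inverse into $g$. Under the intervention, $Z'_m$ has density $q$ independently of its parents.

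Rewrite the other mechanisms in the new coordinates. Children of $m$ may acquire parents from $\mathrm{Pa}(m)$, which preserves acyclicity. The other interventions stay hard, and Assumption 1 is preserved. Finally, $z'_m$ is strictly increasing in $z_m$. It depends on every parent because $v$ is nonzero and compactly supported. ∎

Thus, with $s$ roots and every node intervened on, score differences need at least $2n-s$ hard interventions to identify the variables. GSCALE-I uses $2n$.

### 6.4 Consequences under Selection Bias

Suppose that a sample $x$ is retained with an unknown probability $\sigma(x)$, the same in every environment. The image experiments of Varıcı et al. (2025) have this form, since they discard samples outside a box. Selection multiplies each density ratio by a constant on $\{\sigma>0\}$. A certificate in the interior of that set therefore remains valid.

Conversely, in each construction above, the density ratios of the two models are proportional on the matching window. Let $\sigma$ have compact support in that window, and put $\sigma'\propto\sigma\,p_X/p'_X$, where $p_X,p'_X$ are the observational densities. The two models then give identical retained distributions in every environment. Under such unknown selection, our lower bounds apply to all estimators and all sample sizes.

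## 7 Discussion and Concluding Remarks

The second hard intervention of GSCALE-I serves two purposes. It creates pivots, which reveal the causal order, and it separates each variable from its parents. One soft intervention can serve the first purpose, and Theorem 1 says exactly when it gives a finite certificate. At a non-root node, a single hard intervention never serves the second purpose through score differences alone.

Three limitations remain. The necessity in Theorem 1 concerns finite certificates, and we have extended it to all bounded windows only for the class in Theorem 4. Without selection, the lower bounds do not restrict estimators that use the full distributions. Finally, Algorithm 1 is a population procedure, and we give no sample complexity for it.

## Appendix A. Proof of Lemma 4

Fix $j$ and write points of $\mathbb R^{P_j}$ as $(w,t)$, where $t$ is coordinate $j$. We construct the mechanisms of node $j$ in four steps.

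**Step 1: Discrepancy of $\lambda_j$.** Suppose that $\partial_t\lambda_j$ vanishes at $\phi_{P_j}(z)$ for some $z\in O$. By (5), $V_{P_j}(z)$ lies in the span of $\{\nabla\phi_i(z):i\in P_j\setminus\{j\}\}$. Lemma 1 then gives $z\notin\Omega$. Since $\phi(O)$ is open and $\phi(O\setminus\Omega)$ is null, Fubini's theorem shows that $\partial_t\lambda_j\ne0$ almost everywhere.

**Step 2: Extension.** Choose a bounded open set $U\supset\phi_{P_j}(K)$ whose closure lies in $\phi_{P_j}(O)$. Let $\tilde\lambda$ be smooth and compactly supported, and equal to $\lambda_j$ on $U$. Let $\chi$ be smooth with compact support in $U$, and equal to $1$ on $\phi_{P_j}(K)$. For $s\in(0,1)$, put
$$\lambda^s_e=\tilde\lambda_e+s\psi,\qquad\psi=(1-\chi)\tanh t.$$

If $\partial_t\lambda^s$ and $\partial_t\lambda^{s'}$ vanish at the same point for $s\ne s'$, then $\partial_t\psi=0$ and $\partial_t\tilde\lambda=0$ there. The first equation puts the point in $U$, and the second puts it in the null set of Step 1. The zero sets of the functions $\partial_t\lambda^s$ are thus pairwise disjoint outside a null set. At most countably many of them have positive measure. Fix an $s$ whose zero set is null.

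**Step 3: Normalization.** Choose $R$ so that the supports of $\tilde\lambda$ and $\chi$ lie in $\{|t|<R\}$. Let $\theta$ be smooth and bounded, with $\theta=0$ on $t\le R$ and $\theta'>0$ on $t>R$. Take $C>\max_e\sup\lambda^s_e$. Let $\gamma(t\mid w)$ be a Gaussian density with unit variance and mean linear in $w$. The integral
$$\int\gamma(t\mid w)\exp\big(\lambda^s_e(w,t)-C+\tau\,\theta(t)\big)\,dt$$
is smooth in $(w,\tau)$. It is less than $1$ at $\tau=0$, has positive derivative in $\tau$, and tends to infinity with $\tau$. So it equals $1$ at a unique $\tau_e(w)>0$, which is smooth by the implicit function theorem. Set
$$\lambda^*_e=\lambda^s_e-C+\tau_e(w)\,\theta(t).$$

On $\phi_{P_j}(K)$ we have $\lambda^*=\lambda_j-C$. For $t\le R$ we have $\partial_t\lambda^*=\partial_t\lambda^s$, and for $t>R$ every component of $\partial_t\lambda^*$ is positive. Hence $\lambda^*$ satisfies both parts of Assumption 1.

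**Step 4: The mechanisms.** If $r_j\ge2$, let the mean of $\gamma$ be the sum of the entries of $w$. Set $p'_j=\gamma$ and $q'_{j,e}=\gamma\exp(\lambda^*_e)$.

If $r_j=1$, run Steps 2 and 3 with $-\lambda_j$ in place of $\lambda_j$ and with $\gamma$ of mean zero. Set $q'_{j,1}=\gamma$ and $p'_j=\gamma\exp(\lambda^*)$. This intervention is hard. On $\{t<R\}$, $\lambda^*$ is a function of $t$ plus the compactly supported function $\tilde\lambda-s\chi\tanh t$. The latter is not identically zero, because it equals $-\lambda_j$ on the nonempty open set $U\setminus\operatorname{supp}\chi$. So $p'_j$ depends on every entry of $w$.

In both cases the parents of $j$ are all its predecessors in $\pi$, and $\ell'_j\circ\phi-\ell_j$ is constant on $K$. ∎
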